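# When Partial AUC Meets Random Initialization: A Tight Width Threshold for the Collapse of the Exact DRO Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether a neural network can be trained from scratch on the distributionally robust optimization (DRO) estimators of partial AUC introduced by Zhu et al. (2022). We show that the exact estimator, based on conditional value-at-risk (CVaR), has spurious local minima at which every example receives the same score. For Gaussian multi-index data and any Lipschitz non-affine activation, we determine when a random two-layer network with a small output layer starts in the basin of such a minimum. The critical width is $\Theta(\min\{n_+,n_-,d^k\})$. Here $n_\pm$ are the class sizes, $d$ is the dimension, and $k$ is the first degree at which no admissible subpopulations of the two classes have matching moments. The soft estimator, based on the KL divergence, behaves differently. For every $k$, we give a task that it learns with one neuron in time $O(\log d)$, while the exact estimator collapses at every width up to order $d^k$.

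## 1. Introduction

Partial AUC (pAUC) evaluates a ranking on the part of its ROC curve that matters in applications such as diagnosis and screening. One-way pAUC (OPAUC) compares all positives with the highest-scored negatives. Two-way pAUC (TPAUC) also keeps only the lowest-scored positives. Zhu et al. (2022) expressed both through DRO and obtained two estimators for deep learning, one exact and non-smooth, the other soft and smooth. They proved that both can be optimized to near-stationarity, and later work has improved the rates.

However, these guarantees do not say which stationary point is reached. The experiments of Zhu et al. also do not apply the estimators to a random network: they first pre-train it with cross-entropy and then reset its last layer. This raises a natural question. *Is the pre-training needed, and does the answer depend on the estimator?*

In this paper, we show that it does depend on the estimator. The adversary in the exact estimator selects a subpopulation of each class at no cost. If it can make their mean features agree, the best output layer is zero. The gradient of the hidden layers then vanishes, so the features never improve. Our contributions are as follows.

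- For networks of any depth, we give a condition on the features under which the constant score is a local minimum of the exact estimator and holds nearby subgradient trajectories. For analytic networks, the soft estimator has no spurious local minimum with a zero output layer.
- For two-layer networks, we determine up to constant factors the width below which random features satisfy this condition. It is governed by a new *tail exponent*, which rises from the information exponent of the task to its polynomial threshold degree as the pAUC window shrinks.
- We prove that the two estimators can differ by an arbitrarily large power of $d$ in the width they need, on the same data, architecture and initialization.

We know of no earlier result that determines when pAUC training can learn features. All proofs are in the appendix.

## 2. Related Work

Non-convex pAUC optimization has been developed further by Hu et al. (2023), Zhou et al. (2025) and Jiang et al. (2025). Their non-convex guarantees concern stationarity, so they do not exclude spurious local minima.

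The closest work is that of Adam et al. (2020) on linear models for accuracy at the top. They show that zero is a *global* minimum if the mean of the top negative scores always dominates the mean positive score. They also show that a surrogate threshold avoids this when the class means differ. Lemma 1 below is the pairwise form of their observation. The same geometry appears in the reduced convex hulls of support vector machines (Crisp & Burges, 1999) and in portfolio inertia (Dow & Werlang, 1992). These problems are convex, so the degenerate solution is optimal. In our setting it is spurious, and the question is when training falls into it.

Collapse under hard-negative mining has been observed empirically (Schroff et al., 2015). Laurent & von Brecht (2018) gave a non-differentiable convex loss that creates a spurious minimum in a deep linear network. The perturbation argument in Theorem 1(b) is of the kind they use for differentiable losses.

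For the square loss, random features approximate polynomials of a degree set by the width and sample size (Ghorbani et al., 2021; Mei et al., 2021). They can also be much weaker than a trained neuron (Yehudai & Shamir, 2019). In those results the features are frozen by design. Here all layers are trained, and the loss freezes them. Our exponent extends the information exponent of Ben Arous et al. (2021). Our lower bound uses moment matching, as in Diakonikolas et al. (2017), and a dual witness with slack, in the spirit of Razborov & Sherstov (2010). Our upper bound uses the sampling argument of Rahimi & Recht (2008).

## 3. Preliminaries

Let $P_+$ and $P_-$ be the distributions of positive and negative examples, either empirical or population, with expectations $\mathrm E_\pm$. In a pair $(x,x')$, the first example is positive and the second is negative. Write $\|h\|_P=\|h\|_{L^2(P_+)}+\|h\|_{L^2(P_-)}$.

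**Assumption 1.** The loss $\ell$ is non-negative, convex, non-increasing and $L$-smooth, and $\ell_1:=-\ell'(0)>0$.

This covers the squared hinge and logistic losses, and is assumed throughout.

**The exact estimator.** Fix $\alpha\in(0,1]$ and $\beta\in(0,1)$. Let $\mathcal Q$ be the set of products $Q=Q_+\times Q_-$ of probability measures with $Q_+\le P_+/\alpha$ and $Q_-\le P_-/\beta$. We call $Q_\pm$ *subpopulations*. Define
$$F(h)=\max_{Q\in\mathcal Q}\mathrm E_Q\,\ell(h(x)-h(x')).\tag{1}$$
The maximum is attained by the *tail pair*, which consists of the lowest $\alpha$-fraction of positives and the highest $\beta$-fraction of negatives. Hence $F$ is the CVaR-based TPAUC estimator of Zhu et al., and their OPAUC estimator when $\alpha=1$. The normalized pAUC is $Q(h(x)>h(x'))$ for the tail pair.

**The soft estimator.** For $\lambda,\lambda'>0$, define
$$F_{kl}(h)=f_1\big(\mathrm E_+f_2(g(x))\big),\qquad g(x)=\mathrm E_-e^{\ell(h(x)-h(x'))/\lambda}.\tag{2}$$
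For OPAUC, $f_1(t)=t$ and $f_2(t)=\lambda\log t$. For TPAUC, $f_1(t)=\lambda'\log t$ and $f_2(t)=t^{\lambda/\lambda'}$. Both (1) and (2) are at least $\mathrm E_+\mathrm E_-\ell(h(x)-h(x'))$, and both equal $\ell(0)$ at a constant score.

**Networks.** The score is $h_{v,\theta}(x)=v^\top\phi_\theta(x)$, with *head* $v\in\mathbb R^m$ and square-integrable features $\phi_\theta$. We abbreviate $F(h_{v,\theta})$ to $F(v,\theta)$. The initial hidden parameters are $\theta_0$.

**Assumption 2.** For all $v,e$ and all $\theta,\theta'$ within distance 1 of $\theta_0$,
$$\|h_{v,\theta}-h_{v,\theta'}\|_P\le J\|v\|\|\theta-\theta'\|,\qquad \|e^\top\nabla_\theta h_{v,\theta}\|_P\le J\|v\|\|e\|.$$

On a finite sample, this holds with some $J$ for smooth or ReLU networks of any depth. At a kink, $\nabla_\theta$ means the output of back-propagation.

## 4. DRO Meets Collapse for General Networks

### 4.1 Local Minima

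Near a constant score, $F$ is governed by the *overlap*
$$D(h)=\max_{Q\in\mathcal Q}\mathrm E_Q[h(x')-h(x)].$$
It is positively homogeneous and is unchanged by adding a constant to $h$.

**Lemma 1.** We have $|D(h)-D(h')|\le\|h-h'\|_P/(\alpha\beta)$ and
$$0\le F(h)-\ell(0)-\ell_1D(h)\le\frac{L}{2\alpha\beta}\|h\|_P^2 .$$

We call $\theta$ **$\kappa$-trapped**, for $\kappa>0$, if $D(h_{v,\theta})\ge\kappa\|v\|$ for all $v$. We call $\theta$ **free** if $D(h_{v,\theta})<0$ for some $v$. By Lemma 1, $\theta$ is free exactly when some head achieves $F<\ell(0)$.

**Theorem 1.**

(a) Let $\theta_0$ be $\kappa$-trapped, let Assumption 2 hold, and put $R=\min\{1,\alpha\beta\kappa/(2J)\}$. Then every $\theta$ with $\|\theta-\theta_0\|\le R$ is $\kappa/2$-trapped, and
$$F(v,\theta)\ge\ell(0)+\tfrac12\ell_1\kappa\|v\|\quad\text{for all }v .$$
In particular, $(0,\theta_0)$ is a local minimum of $F$.

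(b) Let the sample be finite and let $\phi_\theta(x)$ be real analytic in $\theta$. Suppose that $F$ or $F_{kl}$ is below $\ell(0)$ at some $(v,\theta)$. Then $\nabla_vF_{kl}(0,\theta)\ne0$ for almost every $\theta$, and no point $(0,\theta)$ is a local minimum of $F_{kl}$.

**Remark:** On a finite sample, the local minimum in (a) survives a sigmoid output. Near $v=0$, the sigmoid changes the score only by an increasing affine map and an $O(\|v\|^2)$ term.

### 4.2 Optimization Algorithms and Trapping Results

We consider three methods.

- The *subgradient flow* is any absolutely continuous curve $(v_t,\theta_t)$ whose velocity is $-\mathrm E_{Q_t}\nabla\ell(h(x)-h(x'))$ for almost every $t$. Here $Q_t$ attains (1) and the gradient is in $(v,\theta)$.
- The *stochastic subgradient method* follows unbiased estimates of this direction, with deterministic steps $\eta_t$.
- *SOPA* (Zhu et al., Algorithm 1) treats $\alpha=1$ by minimizing
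$$\Phi(v,\theta,s)=\frac1{n_+}\sum_i\Big[s_i+\frac1\beta\mathrm E_-\big(\ell(h(x_i)-h(x'))-s_i\big)_+\Big].$$

If SOPA has steps $\eta_1,\eta_2$ and positive batch size $B_+$, put $\gamma=n_+\eta_1/(B_+\eta_2)$ and $\xi=(v,\sqrt\gamma\,(s-\ell(0)\mathbf 1))$. In the variables $(\xi,\theta)$, SOPA is the stochastic subgradient method on $\Phi$ with constant step $\eta_1$. For the other two methods, put $\xi=v$.

**Theorem 2.** Under the hypotheses of Theorem 1(a), there is a constant $M$, depending only on $\kappa,J,\ell,\alpha,\beta$, with the following properties.

(a) If $M\|v_0\|^2<1$, the flow has $v_t=0$ for all $t\ge M\|v_0\|$, and $\|\theta_t-\theta_0\|\le M\|v_0\|^2$ for all $t$. This remains true if the velocity of $\theta$ is orthogonally projected, as in training on a sphere.

(b) For either stochastic method, let $G^2$ bound the conditional second moment of the stochastic subgradient when $\|\xi\|\le1$ and $\|\theta-\theta_0\|\le1$. With probability at least
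$$1-M\Big(\|\xi_0\|^2+G^2\sum\nolimits_t\eta_t^2\Big),$$
every iterate satisfies $\|\theta_t-\theta_0\|\le R$, and hence $F(v_t,\theta_t)\ge\ell(0)$.

**Remark:** The analysis of Zhu et al. takes $\eta_1=c\epsilon^2$ and $T=O(1/(\eta_1\epsilon^2))$ iterations. Then $\sum_t\eta_t^2=O(c)$, so part (b) covers this schedule for small $c$. It also requires the thresholds to start near $\ell(0)$, their optimal value at $v=0$, or $\gamma$ to be small. SOPA as printed starts at $s=0$, where it follows the gradient of the full AUC loss. Slowly moving thresholds therefore act as a warm-up, and we make no claim about that regime.

## 5. DRO Meets Random Initialization for Two-Layer Networks

Let $x\sim N(0,I_d)$ and $z=Ux$, where $U\in\mathbb R^{r\times d}$ has orthonormal rows. A *task* consists of a fixed $r$ and a fixed conditional law of the label $y\in\{\pm1\}$, depending on $x$ only through $z$, under which both classes have positive probability. Let $P^\circ_\pm$ be the class distributions and $D^\circ$ their overlap.

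The estimators use $n_\pm$ independent examples from $P_\pm^\circ$. Put $n=\min\{n_+,n_-\}$, with $n=\infty$ meaning the population estimators. The network and its initialization are
$$h_{v,\theta}(x)=\sum_{j=1}^m v_j\,\sigma(a_j^\top x+b_j),\qquad a_j\sim N(0,I_d/d),\quad b_j\sim\mathrm{Unif}[-1,1],$$
with all draws independent. The activation $\sigma$ is Lipschitz and not affine, for example ReLU or tanh.

### 5.1 The Tail Exponent

The **tail exponent** of a task is
$$k=\min\{\deg p:\ p\text{ is a polynomial in }z\text{ with }D^\circ(p)<0\}.$$
We call the levels $(\alpha,\beta)$ **regular** if
$$D^\circ(p)>0\quad\text{for every non-constant polynomial }p(z)\text{ of degree less than }k.\tag{3}$$

**Lemma 2.**

(a) The exponent $k$ is the least degree such that no two subpopulations of $P_+^\circ$ and $P_-^\circ$ have the same moments of $z$ up to that degree.

(b) For each $\alpha$, all but countably many $\beta$ with $k<\infty$ are regular.

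(c) At $\alpha=\beta=1$, the definition gives the information exponent, which is the first degree at which the class moments differ. As $\alpha,\beta\downarrow0$, $k$ increases to the threshold degree. This is the least degree of a non-constant $p$ with $y\,p(z)\ge0$ almost surely, or $\infty$ if there is none.

For example, a halfspace has $k=1$ and a band $\{|z|\le t\}$ has $k=2$, and both are regular at all levels.

### 5.2 The Width Threshold

**Theorem 3.** Fix a task, $\sigma,\ell,\alpha,\beta$ with $k<\infty$, and $\delta\in(0,1)$. There are positive constants $c,C,\kappa,J$ such that, for all large $d$ and all $n\in[d,\infty]$, each of the following holds with probability at least $1-\delta$.

(a) If the levels are regular and $m\le c\min\{n,d^k\}$, then $\theta_0$ is $\kappa$-trapped and Assumption 2 holds with $J$. Moreover, every $h_{v,\theta}$ with $\|\theta-\theta_0\|\le R$ has normalized population pAUC at most $1-c$.

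(b) If $m\ge C\min\{n,d^k\}$, then $\theta_0$ is free and $\inf_vF(v,\theta_0)\le\ell(0)-c$.

(c) If $m\ge C$, then $\inf_{v,\theta}F(v,\theta)\le\ell(0)-c$.

**Remark:** By (c), the minimum in (a) is spurious from constant width onward. Since $\kappa$ and $J$ do not depend on $d,m,n$, Theorem 2(a) applies to all heads below a fixed norm. This includes the zero head and, with high probability, $v_j\sim N(0,\tau^2/m)$ for a small constant $\tau$. From such heads, the exact estimator improves on a constant score only at widths where random features already do so, up to a constant factor. The sample size in the threshold is that of the *minority* class.

### 5.3 Separation of the Exact and Soft Estimators

Theorem 1(b) does not show that the soft estimator learns anything useful. We now prove that it can. For a unit vector $u$ and $\omega>0$, consider
$$y=\operatorname{sign}\sin(\omega u^\top x),\qquad h(x)=\sum_{j=1}^m v_j\sin(\omega a_j^\top x).$$
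The $a_j$ start uniformly on the unit sphere and are kept there by projecting their velocities. Both layers are trained together.

**Theorem 4.** Fix an integer $k\ge1$, the parameters $\ell,\alpha,\beta,\lambda,\lambda'$, and $\delta,\epsilon\in(0,1)$. There are $\omega,c>0$ such that, for all large $d$, each of the following holds with probability at least $1-\delta$.

(a) If $n\ge d^k$, $1\le m\le cd^k$ and $\|v_0\|\le c$, the subgradient flow of $F$ reaches the constant score in time $O(1)$ and stays there.

(b) Let $m=1$ and fix any $v_0\in\mathbb R$. There is a constant $C$ such that, if $n\ge d^C$, the gradient flow of $F_{kl}$ reaches a score with population AUC at least $1-\epsilon$ within time $C\log d$. Its hidden parameters are then free.

**Remark:** The score in (b) has normalized pAUC at least $1-\epsilon/(\alpha\beta)$. Since its features are free, the soft estimator can serve as the pre-training for the exact one.

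## 6. Conclusions

In this paper, we have shown that the choice between the exact and soft pAUC estimators can decide whether a network learns features at all. From a small head, the exact estimator collapses below a width of order $\min\{n_+,n_-,d^k\}$, while the soft estimator can succeed with one neuron. The threshold is proved for two-layer networks on Gaussian multi-index data. Our dynamical results do not cover large initial heads, large accumulated gradient noise or Adam-style updates, and we have run no experiments.

## A. Proofs

Below, $c$ and $C$ are positive constants that may change between lines and do not depend on $d,m,n_\pm$. The notation $o(1)$ refers to $d\to\infty$, and $\|\cdot\|_q$ is the Gaussian $L^q$ norm. We repeatedly use that $P^\circ_\pm$ have bounded densities with respect to the Gaussian measure.

Let $H_l$ be the orthonormal Hermite polynomials. For $Z\sim N(0,1)$, put $\hat f(l)=\mathrm E f(Z)H_l(Z)$ and $c_l(s,b)=\mathrm E\,\sigma(sZ+b)H_l(Z)$. The function $c_l$ is Lipschitz. We use four standard facts (Janson, 1997; Carbery & Wright, 2001; Vershynin, 2018).

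- **(G1)** For unit vectors $e,e'$ and standard Gaussian $x$, $\mathrm E[H_l(e^\top x)f(e'^\top x)]=\hat f(l)(e^\top e')^l$.
- **(G2)** A non-zero polynomial $p$ of degree at most $K$ satisfies $\|p\|_4\le3^{K/2}\|p\|_2$ and $\Pr(|p|\le t\|p\|_2)\le CKt^{1/K}$. Consequently $\mathrm E^\circ_-|p|\ge c\|p\|_2$, where $c$ depends only on $K$ and the density bound.
- **(G3)** For a uniform unit vector $e$ and a fixed unit vector $e'$, $\mathrm E(e^\top e')^{2l}\le C_ld^{-l}$ and $\Pr(|e^\top e'|>t)\le2e^{-cdt^2}$.
- **(G4)** If $n\ge d$, the empirical second-moment matrices of the sub-Gaussian vector $(x,1)$ in both classes have norm at most $C$, with probability $1-o(1)$.

We also use $D(h)=\mathrm{CVaR}^-_\beta(h)+\mathrm{CVaR}^+_\alpha(-h)$, where the sign indicates the class and
$$\mathrm{CVaR}_\beta(h)=\max_{Q\le P/\beta}\mathrm E_Qh=\inf_s\{s+\beta^{-1}\mathrm E(h-s)_+\}.$$
For $A=\{h>\mathrm Eh\}$, the density $1+(1-\beta)(\mathbb I_A-P(A))$ lies in $[0,1/\beta]$. Using it in the maximum gives
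$$\mathrm{CVaR}_\beta(h)-\mathrm Eh\ge\tfrac{1-\beta}2\,\mathrm E|h-\mathrm Eh|.\tag{4}$$

### A.1 Proof of Lemma 1 and Theorem 1

Every $Q\in\mathcal Q$ has density at most $1/(\alpha\beta)$ with respect to $P_+\times P_-$. This gives the Lipschitz bound. For the second claim, apply $0\le\ell(t)-\ell(0)+\ell_1t\le Lt^2/2$ under each $Q$ and maximize.

For Theorem 1(a), Lemma 1 and Assumption 2 give $D(h_{v,\theta})\ge(\kappa-JR/(\alpha\beta))\|v\|\ge\kappa\|v\|/2$. The bound on $F$ follows from Lemma 1.

For (b), let $\mu(\theta)=\mathrm E_+\phi_\theta-\mathrm E_-\phi_\theta$. By Jensen's inequality both estimators are at least $\ell(v^\top\mu(\theta))$, so $\mu\not\equiv0$. Since $\mu$ is analytic, its zero set has measure zero. The chain rule gives $\nabla_vF_{kl}(0,\theta)=-\ell_1\mu(\theta)$. Every neighborhood of a point $(0,\theta)$ therefore contains a point with the same value and a non-zero gradient, and hence a point with a smaller value. ∎

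### A.2 Proof of Theorem 2

Put $\Phi=F$ for the methods without thresholds. In all cases $\Phi$ is convex in $\xi$, is at least $F$, and equals $\ell(0)$ at $\xi=0$. Let $(\bar g_\xi,\bar g_\theta)$ be the mean subgradient, and put $\Delta=\langle\bar g_\xi,\xi\rangle$ and $\kappa_1=\ell_1\kappa/2$. On $\Omega=\{\|\xi\|\le1,\ \|\theta-\theta_0\|\le R\}$, convexity and Theorem 1(a) give
$$\Delta\ge F-\ell(0)\ge\kappa_1\|v\|.\tag{5}$$

The vector $\bar g_\theta$ has the form $\mathrm E_+\mathrm E_-[p\,\ell'\,\nabla_\theta(h(x)-h(x'))]$ with weights $0\le p\le1/(\alpha\beta)$. A non-negative $L$-smooth function satisfies $(\ell')^2\le2L\ell$. By Cauchy–Schwarz and Assumption 2,
$$\|\bar g_\theta\|\le\frac{J\|v\|}{\alpha\beta}\sqrt{2LF}\le\frac{J\sqrt{2L}}{\alpha\beta}\|v\|\big(\sqrt{\ell(0)}+\sqrt\Delta\big)\le M_1\Delta\tag{6}$$
for a constant $M_1$. The last step uses $\|v\|\le\Delta/\kappa_1$ and $\|v\|\le\sqrt{\|v\|}\le\sqrt{\Delta/\kappa_1}$. Take $M=1+1/\kappa_1+M_1/R+4/R^2$.

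(a) Inside $\Omega$, we have $\frac d{dt}\|v\|^2=-2\Delta$. Thus $\|v\|$ does not increase, and (6) gives $\|\theta_t-\theta_0\|\le M_1\|v_0\|^2/2<R$. The flow therefore never leaves $\Omega$. By (5), $\frac d{dt}\|v\|\le-\kappa_1$ while $v\ne0$. A projection can only decrease $\|\dot\theta\|$.

(b) Let $\tau$ be the exit time from $\Omega$, and let $g_{\theta,i}$ be the stochastic gradient in $\theta$. Define
$$Y_t=\|\xi_{t\wedge\tau}\|^2+2\sum_{i<t\wedge\tau}\eta_i\Delta_i+G^2\sum_{i\ge t\wedge\tau}\eta_i^2,\qquad N_t=\sum_{i<t\wedge\tau}\eta_i(g_{\theta,i}-\bar g_{\theta,i}).$$
Expanding $\|\xi_{t+1}\|^2$ shows that $Y_t$ is a non-negative supermartingale. Also $N_t$ is a martingale with $\mathrm E\|N_t\|^2\le Y_0$. By (6), $\|\theta_{t\wedge\tau}-\theta_0\|\le M_1Y_t/2+\|N_t\|$. An exit therefore requires $\sup_t Y_t\ge\min\{1,R/M_1\}$ or $\sup_t\|N_t\|\ge R/2$. By the maximal inequalities, its probability is at most $(1+M_1/R+4/R^2)Y_0$. ∎

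### A.3 Proof of Lemma 2

(a) Conditioning the density of a subpopulation on $z$ preserves both its constraint and its moments of $z$. We may therefore use densities that depend only on $z$. They form a convex, weakly compact subset of $L^2$. Hence the differences of moment vectors up to a given degree form a compact convex set, whose support function is $D^\circ$. This set contains zero exactly when $D^\circ\ge0$ on all polynomials of at most that degree.

(b) If (3) fails, some non-constant $p$ of degree less than $k$ has $D^\circ(p)=0$. The law of $p(z)$ has no atoms, so $D^\circ(p)<0$ at every larger $\beta$. Thus $\beta$ is a jump of the monotone function $\beta\mapsto k$, and there are only countably many jumps.

(c) The first claim is (a) with $Q_\pm=P^\circ_\pm$. If $p$ is non-constant and $yp\ge0$, then $yp>0$ almost surely, so $D^\circ(p)<0$ at all levels. Conversely, suppose $k\le K$ at all levels. As the levels decrease, the sets
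$$\{p:\ \deg p\le K,\ \mathrm Ep=0,\ \|p\|_2=1,\ D^\circ(p)\le0\}$$
are non-empty, compact and nested. For a common element, the essential supremum under $P^\circ_-$ is at most the essential infimum under $P^\circ_+$. Subtracting a constant gives $yp\ge0$. ∎

### A.4 Proof of Theorem 3(a)

The proof applies to any integer $k\ge1$ satisfying (3). It also applies when the $a_j$ are uniform on the unit sphere and $b_j=0$. We first present two lemmas.

**Lemma 3.** For every $\epsilon>0$ there is $c>0$ with the following property. Let $V\subset L^2$ be a space of continuous functions that contains the constants, is independent of the sample, and has dimension $N\le cn$. With probability at least $1-\epsilon$, we have $|D(h)-D^\circ(h)|\le\epsilon\|h\|_2$ for all $h\in V$.

*Proof.* We treat the negative class, and the positive class is identical. Let $\Xi$ be the supremum of $|(\mathrm E_--\mathrm E_-^\circ)(h)_+|$ over the unit ball of $V$. Symmetrization, contraction and expansion in an orthonormal basis give $\mathrm E\,\Xi\le C\sqrt{N/n}$.

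Fix $h$ in the unit ball and $B\ge1$. We bound the deviation $|(\mathrm E_--\mathrm E_-^\circ)(h-s)_+|$ in three ranges.

- For $|s|\le B$, it is at most $(1+B)\Xi$.
- For $s>B$, both expectations lie in $[0,\,C/B+(1+B)\Xi]$, because $(h-s)_+\le(h-B)_+\le h^2/B$.
- For $s<-B$, write $(h-s)_+=h-s+(-h-|s|)_+$. This adds at most $2\Xi$ to the previous bound.

The two CVaRs thus differ by at most $\beta^{-1}(C/B+(3+B)\Xi)$. Choose $B$ large, then $c$ small, and apply Markov's inequality. ∎

**Lemma 4.** Let $m\le d^k$. With probability $1-o(1)$, every function $g=h_{v,\theta_0}-t$ with $v\in\mathbb R^m$ and $t\in\mathbb R$ satisfies
$$\mathrm E^\circ_-|g|\ge c\,(\|v\|+\|g\|_2).$$

*Proof.* Let $a_j^\perp$ be the projection of $a_j$ onto $\ker U$. By Gaussian concentration, (G3) and a union bound, the following hold with probability $1-o(1)$:

- $\|Ua_j\|\le1$ and $\|a_j\|,\|a_j^\perp\|\in[1/2,2]$ for all $j$;
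- within each of the families $(a_j)$ and $(a_j^\perp)$, all pairwise cosines are at most $d^{-1/4}$ in absolute value.

Let $(e_j)$ be the directions of either family, and put $K=4k+1$. For $l\ge K$, the matrix $((e_i^\top e_j)^l)_{ij}$ has absolute off-diagonal row sums at most $d^{-1/4}\le1/2$. By (G1), the degree-$l$ Hermite component $\Pi_l f$ of any function $f=\sum_jv_jf_j(e_j^\top x)-t$ therefore satisfies
$$\tfrac12\sum_jv_j^2\hat f_j(l)^2\le\|\Pi_lf\|_2^2\le\tfrac32\sum_jv_j^2\hat f_j(l)^2\qquad(l\ge K).\tag{7}$$

Choose $B$ with $P^\circ_-(\|z\|\le B)\ge1/2$. For $s\in[1/2,2]$ and $|b|\le B+1$, the function $\sigma(s\,\cdot+b)$ has bounded $L^2$ norm and is not a polynomial. By compactness, there is $K'\ge K$ with $\sum_{l=K}^{K'}c_l(s,b)^2\ge c$ on this set.

Fix $z$ with $\|z\|\le B$. Under $P^\circ_-$, the component $x^\perp$ of $x$ in $\ker U$ is standard Gaussian and independent of $z$. As a function of $x^\perp$, $g$ equals
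$$g_z=\sum_jv_j\,\sigma\big(\langle a_j^\perp,x^\perp\rangle+\langle Ua_j,z\rangle+b_j\big)-t.$$
Let $p$ be its Hermite part of degree at most $K'$. By (7), $\|p\|_2\ge c\|v\|$ and $\|g_z-p\|_2\le C\|v\|$, so $\|g_z\|_2\le C\|p\|_2$. Hölder's inequality and (G2) give
$$\|p\|_2^2=\mathrm E[g_zp]\le\|g_z\|_1^{1/2}\|g_z\|_2^{1/2}\|p\|_4\le C\|g_z\|_1^{1/2}\|p\|_2^{3/2}.$$
Hence $\|g_z\|_1\ge c\|v\|$. Averaging over $z$ gives $\mathrm E^\circ_-|g|\ge c\|v\|$.

Finally, let $q$ be the Hermite part of $g$ of degree at most $K$ on $\mathbb R^d$. By (7), $\|g-q\|_2\le C\|v\|$. By (G2),
$$\|g\|_2\le C\,\mathrm E_-^\circ|q|+C\|v\|\le C\,\mathrm E^\circ_-|g|+C\|v\|\le C\,\mathrm E^\circ_-|g|.\qquad∎$$

**A moment-matching witness.** For $\tau\in(0,1)$, define the population functional
$$D_\tau(h)=D^\circ(h)-\tau\big(\mathrm{CVaR}^-_\beta(h)-\mathrm E^\circ_-h\big)=\max_Q\big[(1-\tau)\mathrm E_{Q_-}h+\tau\mathrm E^\circ_-h-\mathrm E_{Q_+}h\big].$$
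By (3), $D^\circ$ has a positive minimum on the unit sphere of centered polynomials in $z$ of degree less than $k$. We can therefore fix $\tau$ such that $D_\tau\ge0$ on all polynomials in $z$ of degree less than $k$. For $k=1$, any $\tau$ works.

As in Lemma 2(a), some signed measure $(1-\tau)Q_-+\tau P^\circ_--Q_+$ annihilates these polynomials, and its Gaussian density is a bounded function $\psi(z)$. By (4), every $h\in L^2$ satisfies
$$D^\circ(h)\ge\mathrm E[\psi h]+\tfrac{\tau(1-\beta)}2\,\mathrm E^\circ_-|h-\mathrm E^\circ_-h|.\tag{8}$$

**Correlation with random features.** Let $e_j=a_j/\|a_j\|$. By (G1),
$$\mathrm E[H_l(e_j^\top x)\mid z]=\|Ue_j\|^l\,H_l\big(\langle Ue_j,z\rangle/\|Ue_j\|\big).$$
The terms with $l<k$ are orthogonal to $\psi$. When $\|a_j\|\le2$, Cauchy–Schwarz and Bessel's inequality therefore give $|\mathrm E[\psi\,\sigma(a_j^\top x+b_j)]|\le C\|Ue_j\|^k$. By (G3), $\mathrm E\|Ue_j\|^{2k}\le Cd^{-k}$. By Markov's inequality, with probability at least $1-\delta/4-o(1)$,
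$$|\mathrm E[\psi h_{v,\theta_0}]|\le C\sqrt{m/d^k}\,\|v\|\quad\text{for all }v.$$

Put $h=h_{v,\theta_0}$ and $g=h-\mathrm E^\circ_-h$. If $m/d^k$ is small enough, (8) and Lemma 4 give a constant $c_1>0$ with
$$D^\circ(h)\ge c_1(\|v\|+\|g\|_2).\tag{9}$$

**The empirical estimator.** If $m/n$ is small enough, Lemma 3 applies to the span of the features and the constants, with $\epsilon=\min\{c_1,\delta/4\}$. It gives $D(h)=D(g)\ge c_1\|v\|$, so $\theta_0$ is $\kappa$-trapped for every $\kappa\le c_1$.

Perturbing the $j$-th neuron by $\varepsilon_j\in\mathbb R^{d+1}$ changes $h(x)$ by at most $\mathrm{Lip}(\sigma)\sum_j|v_j||\varepsilon_j^\top(x,1)|$. The same bound holds for the directional derivative. Assumption 2 follows from (G4) and Cauchy–Schwarz.

**The true pAUC.** The case $v=0$ is immediate. Otherwise, let $\|\theta-\theta_0\|\le R$ and $g'=h_{v,\theta}-\mathrm E^\circ_-h$, so that $\|g'-g\|_2\le CR\|v\|$. Decrease $\kappa$, and hence $R$, until (9) and Lemma 1 give $D^\circ(g')\ge\frac{c_1}2(\|v\|+\|g\|_2)\ge\frac{c_1}2\|g'\|_2$. Cauchy–Schwarz under the tail pair gives $D^\circ(g')\le C\|g'\|_2\sqrt{1-\mathrm{pAUC}}$. Therefore $1-\mathrm{pAUC}\ge c$. ∎

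### A.5 Proof of Theorem 3(b) and (c)

Write $\hat x=x/\|x\|$ and $s=\|x\|/\sqrt d$.

**Lemma 5.** For each $l\ge1$, there is a Lipschitz function $\Lambda_l$ with $\Lambda_l(1)=1$ and the following property. Given unit vectors $u_1,\dots,u_N$, put $A=\sum_{i,i'}(u_i^\top u_{i'})^l$. There is a head $v=v(\theta_0)$ such that, for every $x\neq0$,
$$\mathrm E_{\theta_0}\Big(h_{v,\theta_0}(x)-\Lambda_l(s)\sum_i(u_i^\top\hat x)^l\Big)^2\le\frac{CA(1+s^2)}m .$$

*Proof.* The $l$-th derivative of $b\mapsto\mathrm E\sigma(Z+b)$ is $\sqrt{l!}\,c_l(1,b)$. If it vanished on $[-1,1]$, then $c_{l'}(1,0)=0$ for all $l'\ge l$, and $\sigma$ would be a polynomial. So $\chi(b)=c_l(1,b)/\mathrm E_b[c_l(1,b)^2]$ is well defined and bounded on $[-1,1]$. Put
$$\Lambda_l(s)=\mathrm E_b[\chi(b)c_l(s,b)],\qquad Y(a)=\sum_iH_l(\sqrt d\,u_i^\top a),\qquad v_j=\frac{\chi(b_j)Y(a_j)}m.$$
Applying (G1) to $\sqrt d\,a$ shows that $h_{v,\theta_0}(x)$ has the stated mean and that $\mathrm EY^2=A$. By independence and Cauchy–Schwarz, its variance is at most $\frac Cm\|Y\|_4^2(1+s^2)$. Now apply (G2). ∎

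For (b), we construct a target $p$ with $D(p)\le-c$ and $\|p\|_P\le C$ with probability $1-o(1)$, and a head whose score $h$ satisfies
$$\mathrm E\|h-p\|_P^2\le C\min\{n,d^k\}/m+o(1).\tag{10}$$
For large enough $m/\min\{n,d^k\}$, Markov's inequality and Lemma 1 then give $D(h)\le-c$ and $\|h\|_P\le C$ with probability at least $1-\delta$. By Lemma 1 again, a small constant multiple of $h$ has $F\le\ell(0)-c$.

**The case $d^k\le n$.** Take $p(z)$ of degree $k$, with no constant term and with $D^\circ(p)<0$. Lemma 3 and the law of large numbers give the required properties of $p$. By polarization, $p$ is a fixed linear combination of powers $(u^\top x)^l$, where $1\le l\le k$ and $u$ is a unit vector in the row space of $U$.

For each power, apply Lemma 5 with $N=1$ and multiply the head by $d^{l/2}$. With $\zeta=\sqrt d\,u^\top\hat x$, the mean is $\Lambda_l(s)\zeta^l$, the target is $s^l\zeta^l$, and the variance is at most $Cd^l(1+s^2)/m$. The moments of $\zeta$ are bounded, and $s\to1$ in every $L^q$ with $q<\infty$. Since $h$ is independent of the sample, (10) follows.

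**The case $n<d^k$.** Let $x_1,\dots,x_n$ be the smaller class. Apply Lemma 5 with $u_i=\hat x_i$ and $l=2k+1$. Any three distinct examples have a bounded joint density with respect to independent Gaussians, whose norms and directions are independent. By (G3), every training example $x$ therefore satisfies
$$\mathrm E\Big(\Lambda_l(s)\sum_{i:\,x_i\ne x}(\hat x_i^\top\hat x)^l\Big)^2\le Cn^2d^{-l}=o(1),\qquad \mathrm E[A(1+s^2)]\le C(n+n^2d^{-l/2})\le Cn.$$
A term with $x_i=x$ contributes $\Lambda_l(s)$, which tends to 1 in $L^2$. So (10) holds with $p$ the indicator of the smaller class. After changing the signs of $h$ and $p$ if that class is negative, we have $D(p)=-1$ and $\|p\|_P=1$.

**Part (c).** Since $\sigma$ is Lipschitz and not affine, some difference $\sigma(\cdot+t)-\sigma(\cdot)$ is bounded and non-constant. Two-layer networks with a bounded non-constant activation are dense in $L^2$ of any finite measure on $\mathbb R^r$ (Hornik, 1991, Theorem 1). Approximating a polynomial with $D^\circ(p)<0$ gives a network $h(z)$ of fixed width with $D^\circ(h)<0$. Lemmas 3 and 1 finish the proof as above. ∎

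### A.6 Proof of Theorem 4

**Part (a).** The class densities are $1\pm y\le2$. Let $p(z)$ be non-constant of degree at most $k$, normalized by $\mathrm E^\circ_-p=0$ and $\|p\|_2=1$. By (4) and (G2),
$$D^\circ(p)\ge-2\,\mathrm E[yp]+\tfrac{1-\beta}2\mathrm E^\circ_-|p|\ge-2\,\mathrm E[yp]+c,$$
where $c$ does not depend on $\omega$. As $\omega\to\infty$, $\operatorname{sign}\sin(\omega z)$ tends weakly to zero in $L^2$. Hence $\mathrm E[yp]\to0$ uniformly on this bounded finite-dimensional set. Fix $\omega$ so large that (3) holds. Section A.4 and Theorem 2(a) now prove (a).

**Part (b).** Put $S=\sin(\omega a^\top x)$ and $\rho=u^\top a$. Let $\nu_\rho$ be the law of $S$ under $P^\circ_+$. By the symmetry $x\mapsto-x$, it is also the law of $-S$ under $P^\circ_-$. The key step is that this law increases stochastically with $\rho$.

**Lemma 6.** The derivative $\Gamma_\rho(t)=\partial_\rho\,\nu_\rho((t,1])$ is continuous on $(-1,1)\times[-1,1]$ and is positive for $|t|<1$.

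*Proof.* We have $\nu_\rho((t,1])=\Pr(S>t)+\mathrm E[y\,\mathbb I(S>t)]$, and the first term does not depend on $\rho$. Let $X=\omega u^\top x$, $X'=\omega a^\top x$ and $t=\sin b$ with $|b|\le\pi/2$. Since $y$ is odd, only the odd part of the indicator contributes. The Fourier series of $y$ and of this odd part are
$$\sum_{j\text{ odd}}\frac{2}{i\pi j}e^{ijX}\qquad\text{and}\qquad\sum_{l\text{ odd}}\frac{\cos lb}{i\pi l}e^{ilX'}.$$
The pair $(X,X')$ modulo $2\pi$ has a smooth density, so Parseval's identity gives
$$\mathrm E[y\,\mathbb I(S>t)]=-\frac2{\pi^2}\sum_{j,l\text{ odd}}\frac{\cos lb}{jl}\,e^{-\omega^2(j^2+l^2+2\rho jl)/2}.$$
The differentiated series converges locally uniformly for $|\rho|<1$. Substitute $l=p+q$ and $j=p-q$, where $p,q$ are integers with odd sum. This gives
$$\Gamma_\rho(t)=\frac{\omega^2}{\pi^2}\big[\vartheta_+(b)\vartheta_-(b)-\vartheta_+(b+\pi)\vartheta_-(b+\pi)\big],\qquad\vartheta_\pm(b)=\sum_{p\in\mathbb Z}e^{-\omega^2(1\pm\rho)p^2+ipb}.$$
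With $w=e^{-\omega^2(1\pm\rho)}$, the Jacobi triple product reads
$$\vartheta_\pm(b)=\prod_{j\ge1}(1-w^{2j})(1+2w^{2j-1}\cos b+w^{4j-2}).$$
So $\vartheta_\pm$ is positive and strictly increasing in $\cos b$. For $|t|<1$ we have $\cos b>\cos(b+\pi)$, which proves the claim. ∎

In particular, $\partial_\rho\int f\,d\nu_\rho=\int_{-1}^1f'\,\Gamma_\rho\,dt$ for every $f\in C^1$.

**The target overlap.** The score $S^*=\sin(\omega u^\top x)$ satisfies $yS^*>0$ almost surely. So its AUC is 1 and $D^\circ(S^*)<0$. On the event (G4), we have $\|S-S^*\|_2+\|S-S^*\|_P\le C\|a-u\|$. By Lemmas 1 and 3, we can fix $\rho_1\in(1/2,1)$ such that, with probability $1-o(1)$, every unit $a$ with $u^\top a\ge2\rho_1-1$ gives a score $S$ with AUC at least $1-\epsilon$ and $D(S)<0$. It remains to reach such an $a$ with $v>0$.

**The population flow.** The population objective is
$$W(v,\rho)=f_1\Big(\int f_2(g)\,d\nu_\rho\Big),\qquad g(s)=\int e^{\ell(v(s+s'))/\lambda}\,\nu_\rho(ds').$$
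Its flow is $\dot v=-\partial_vW$ and $\dot\rho=-(1-\rho^2)\partial_\rho W$. With probability $1-o(1)$, we have $1/d\le|\rho_0|\le d^{-1/4}$. By the symmetry $(v,a)\mapsto(-v,-a)$, we may assume $v_0\ge0$, and $\rho_0>0$ if $v_0=0$.

Let $I=[-1/2,\rho_1]$. For $\rho\in I$, the density of $(X,X')$ is bounded below on each compact set, so $\nu_\rho([-1,-1/2])\ge c$. For $v\ge0$, it follows that $W\ge c\,\ell(-v)\ge c\,\ell_1v$. Since $W$ does not increase along the flow, $v$ stays below a constant $V$ while $\rho\in I$.

On $[0,V]\times I$, the functions $f_1,f_2$ are smooth with positive derivatives on the compact ranges of their arguments. Moreover,
$$\partial_\rho\int f_2(g)\,d\nu_\rho=\int_{-1}^1f_2'(g)\,g'\,\Gamma_\rho\,ds+\int f_2'(g)\,\partial_\rho g\,d\nu_\rho .$$
Both $g'$ and $\partial_\rho g$ are integrals of $(v/\lambda)\ell'e^{\ell/\lambda}$ against non-negative measures of bounded mass, so they lie in $[-Cv,0]$. For $s\le0$, restricting to $s'\le-1/2$ gives $g'(s)\le-cv$. By Lemma 6, $-Cv\le\partial_\rho W\le-cv$.

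Next, let $\mu_\rho=\int s\,d\nu_\rho$. Then $\mu_0=0$ and, by Lemma 6, $c\le\partial_\rho\mu_\rho\le C$. Also $\partial_vW(0,\rho)=-2\ell_1\mu_\rho$, and $\partial_vW$ is $C$-Lipschitz in $v$. Altogether,
$$cv\le\dot\rho\le Cv,\qquad|\dot v-2\ell_1\mu_\rho|\le Cv.\tag{11}$$

If $v_0>0>\rho_0$, then (11) keeps $v\ge v_0/2$ for a constant time and brings $\rho$ to zero in time $o(1)$. In every case, the flow thus reaches a point with $v,\rho\ge0$ and $v+\rho\ge1/d$. By (11), it then stays in this quadrant until $\rho=\rho_1$. For a small constant $c'$, (11) also gives
$$\frac d{dt}(\rho+c'v)\ge c\,(\rho+c'v).$$
Since $\rho+c'v$ is bounded, $\rho$ reaches $\rho_1$ at a time $T\le C\log d$. The passage from $\rho=1/4$ to $\rho_1$ takes time at least $c$, and during it $\dot v\ge c-Cv$. Hence $v_T\ge c$.

**The empirical flow.** Work on the set $\{|v|\le V+1,\ \|a\|\le1\}$. There $\Psi=e^{\ell(h(x)-h(x'))/\lambda}$ lies in $[1,C]$ and has a bounded Lipschitz gradient as a function of $(v,a^\top x,a^\top x')$. Along a unit parameter direction with $a$-component $e$, its first derivative is bounded by $C\zeta$ and its second, almost everywhere, by $C\zeta^2$. Here $\zeta=1+|e^\top x|+|e^\top x'|$. By (G4) and the chain rule, the empirical gradient is bounded and $C$-Lipschitz, and so is the projected vector field.

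At a fixed parameter,
$$\nabla F_{kl}=f_1'\big(\mathrm E_+f_2(\mathrm E_-\Psi)\big)\,\mathrm E_+\big[f_2'(\mathrm E_-\Psi)\,\mathrm E_-\nabla\Psi\big],\qquad\|\nabla\Psi\|\le C(1+\|x\|+\|x'\|).$$
Replace the sample means by expectations, first for the negatives and then for the positives. Each scalar mean has mean-square error at most $C/n$. Each vector mean has mean-square error at most $Cd/n$ and second moment at most $Cd$. By Cauchy–Schwarz, the expected error of the gradient is at most $C\sqrt{d/n}$.

The population trajectory is independent of the sample. Integrate this error along it, and apply Markov's and Grönwall's inequalities. With probability at least $1-\delta/2-o(1)$, the two flows stay within $CTe^{CT}\sqrt{d/n}$ of each other on $[0,T]$, provided this quantity is below 1. It is $o(1)$ when $n$ exceeds a sufficiently large power of $d$. At time $T$, the empirical flow therefore has $v>0$ and $u^\top a\ge2\rho_1-1$. ∎
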